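\documentclass[pra,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\def\hil{\mathcal{H}}
\def\bC{\mathbb{C}}
\def\bR{\mathbb{R}}
\def\ep{\varepsilon}
\def\e{\mathrm{e}}
\def\sli{\mathrm{s}}
\def\cli{\mathrm{c}}
\def\dli{\mathrm{d}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the error exponents of composite state discrimination\\ near the exactly solvable cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For simple i.i.d.~hypotheses, the error exponents of binary state discrimination are divergences of the two states. Mosonyi, Szil\'agyi and Weiner showed that the worst pairwise divergences still give the exponents for finite sets of pure states. We ask what happens when these two solvable cases are slightly perturbed, in finite dimension.

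First, we add noise of strength $\delta$ to finitely many pure states, with full-rank noise on the alternatives. We prove that the Stein exponent divided by $\log(1/\delta)$ converges, and that the limit is governed by polynomial interpolation. For a uniformly random null vector, its distribution is given by the asymptotic Hilbert function of the fat points supported at the alternatives. Its supremum over the null vectors is the inverse of their Waldschmidt constant. For any $k$ distinct qubit alternatives, the limit is uniformly distributed on $[0,1/k]$. For $k\ge10$ random qutrit alternatives, the statement that its supremum is almost surely $1/\sqrt{k}$ is equivalent to Nagata's conjecture on plane curves.

Second, we start from two distinct invertible states, split the alternative into finitely many nearby states, and find the Stein exponent, the Chernoff exponent and the non-zero direct exponents to first order. We deduce that, for one invertible state against two, none of these exponents has a closed formula built from arithmetic operations, real exponentials, logarithms, and optimization over finitely many real variables. This holds already for qubits. In dimension at least three, the exponents are not definable in any o-minimal structure.
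\end{abstract}

\maketitle

\section{Introduction}

In binary i.i.d.~state discrimination one receives $n$ copies of a quantum system with Hilbert space $\hil=\bC^d$, and has to decide whether their common state lies in a set $R$ (the null-hypothesis) or in a set $S$ (the alternative hypothesis). A decision rule is a \emph{test}, i.e., an operator $0\le T_n\le I$ on $\hil^{\otimes n}$. Its error probabilities are
\begin{align*}
\alpha_n:=\sup_{\rho\in R}\Tr\rho^{\otimes n}(I-T_n)\quad\text{(type I)},\qquad
\beta_n:=\sup_{\sigma\in S}\Tr\sigma^{\otimes n}T_n\quad\text{(type II)}.
\end{align*}
Their optimal decay is described by the Stein exponent $\sli$, the Chernoff exponent $\cli$, and the direct exponents $\dli_r$, $r>0$. If $\e$ is any of these, then
\begin{align}\label{trivial}
\e(R\|S)\le\inf_{\rho\in R,\,\sigma\in S}\e(\rho\|\sigma),
\end{align}
and the pairwise exponents on the right are known explicitly \cite{HP,ON,Aud,NSz,Hayashi,Nagaoka}. The following results on the left-hand side are the closest to ours.
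\begin{itemize}
\item
Mosonyi, Szil\'agyi and Weiner \cite{MSW} proved equality in \eqref{trivial} for finite sets of pure states. Frenkel, Mosonyi, Vrana and Weiner \cite{FMVW} extended this, for the direct exponents, to finite sets of states with pairwise disjoint supports.
\item
The inequality can be strict \cite{HMH,BBH}, even when $|R|=1$ and $|S|=2$ \cite{MSW}. The latter was shown using the geometric mean of the two alternatives. The best bounds of this kind for two-element hypotheses were determined in \cite{FMVW}.
\item
Regularized expressions are available in various settings \cite{BBH,Lami,FH}, and explicit ones for some group orbits \cite{HMH,HF}. Finding tractable expressions in general is the first open problem listed in the conclusion of \cite{MSW}.
\end{itemize}

No source emits exactly pure states, and no alternative is known exactly. It is therefore natural to ask how stable the solvable cases are. Does the pure state theorem of \cite{MSW} survive a little noise? What is the cost of a little uncertainty in a simple alternative? We answer the first question for the Stein exponent and the second for all three kinds of exponents, in both cases with the exact leading term.

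After the preliminaries in Section \ref{sec:prelim}, we consider in Section \ref{sec:pure} the alternatives $\sigma_{j,\delta}=(1-\delta)\pr{\varphi_j}+\delta\tau_j$, $j=1,\ldots,k$, where the $\tau_j$ are invertible states. The null state is a pure state $\pr{\psi}$, which may also be noisy. Without noise, both sides of \eqref{trivial} are infinite for the Stein exponent, unless the null state is one of the alternatives. With noise, the right-hand side grows as $\min_j(1-|\langle\varphi_j,\psi\rangle|^2)\log(1/\delta)$. Theorem \ref{thm:noise} shows that the left-hand side grows as $\gamma(\psi)\log(1/\delta)$, with a coefficient determined by the polynomials that vanish to high order at all the $\varphi_j$. In particular,
\begin{align*}
\sup_\psi\gamma(\psi)=1/\widehat\alpha ,
\end{align*}
where $\widehat\alpha$ is the Waldschmidt constant of the points $[\varphi_j]$ in projective space. This number, and the whole distribution of $\gamma$, are invariant under invertible linear maps, although the overlaps of the states are not. For qubits the distribution is uniform on $[0,1/k]$, wherever the $k$ distinct points are. For random qutrit alternatives, determining the supremum is the problem of Nagata \cite{Nagata}.

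In Section \ref{sec:simple} we fix invertible states $\rho\ne\sigma$ and replace $\sigma$ by finitely many states at distance $O(\ep)$. In the classical case, the first-order change of an exponent is caused by the single worst perturbation. Theorem \ref{thm:first} shows that in the quantum case the worst perturbation is chosen separately at each time of the modular flow of $\sigma$, and the result is averaged over time. This gives qubit examples of strict inequality for the Chernoff exponent with two alternatives, for which the numerics in \cite[Sec.~IV\,A]{MSW} suggested that dimension three is needed.

The main consequence of the expansion is Theorem \ref{thm:noformula}. The counterexamples cited above refute one candidate formula, the right-hand side of \eqref{trivial}. We show that for one invertible qubit state against two, \emph{every} closed formula fails, for each of the exponents. Closed formulas are defined in Section \ref{sec:closed}. They may use any fixed number of copies, operator means, the usual R\'enyi divergences, and optimization over auxiliary systems of bounded dimension. For $d\ge3$ the conclusion persists if one also allows analytic functions restricted to compact boxes, or Pfaffian functions. The theorem does not exclude variational formulas over function spaces, or formulas with oscillatory integrals.

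\section{Background and preliminary results}\label{sec:prelim}

\subsection{Error exponents}

Throughout, $2\le d<\infty$, logarithms are natural, and inner products are linear in the second argument. We use the definitions of \cite{MSW}. A pair $(r,\tilde r)$ of non-negative numbers is \emph{achievable} if some sequence of tests satisfies
\begin{align*}
\liminf_{n\to\infty}-\frac1n\log\beta_n\ge r,\qquad \liminf_{n\to\infty}-\frac1n\log\alpha_n\ge\tilde r .
\end{align*}
Then $\dli_r(R\|S)$ is the supremum of the $\tilde r$ with $(r,\tilde r)$ achievable, and $\cli(R\|S)$ is the supremum of the $r$ with $(r,r)$ achievable. The Stein exponent $\sli(R\|S)$ is the supremum of $\liminf_n-\frac1n\log\beta_n$ over the sequences of tests with $\alpha_n\to0$.

Let $\rho\ne\sigma$ be invertible states, and put
\begin{align}\label{Lambda}
\Lambda(\theta):=\log\Tr\rho^{1-\theta}\sigma^{\theta},\qquad
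r(\theta):=-\Lambda(\theta)-(1-\theta)\Lambda'(\theta),\qquad
\tilde r(\theta):=-\Lambda(\theta)+\theta\Lambda'(\theta).
\end{align}
The function $\Lambda$ is strictly convex and vanishes at $0$ and $1$. On $[0,1]$, $r(\theta)$ decreases strictly from the relative entropy $D(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma)$ to $0$. The results of \cite{HP,ON,Aud,NSz,Hayashi,Nagaoka} read
\begin{align}\label{simple}
\sli(\rho\|\sigma)=D(\rho\|\sigma),\qquad
\dli_{r(\theta)}(\rho\|\sigma)=\tilde r(\theta)\quad(0<\theta<1),\qquad
\cli(\rho\|\sigma)=-\Lambda(\theta_*),
\end{align}
where $\theta_*\in(0,1)$ minimizes $\Lambda$. The first identity holds for non-invertible $\rho$ as well.

We also need the inequality of \cite{Aud}: for $A,B\ge0$ and $\theta\in(0,1)$ there is a test $T$ with
\begin{align}\label{aud}
\Tr A(I-T)+\Tr BT\le\Tr A^{1-\theta}B^{\theta}.
\end{align}

The next lemma is a standard blocking argument.

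\begin{lemma}\label{lem:block}
If $0<r<\sli(R\|S)$, then $(r,\tilde r)$ is achievable for some $\tilde r>0$.
\end{lemma}
\begin{proof}
Take $r<r_1<\sli(R\|S)$. Choose $\eta>0$ small and $m$ large, so that $(1-2\eta)r_1-\frac1m\log2\ge r$ and some test on $m$ copies has $\alpha_m\le\eta$ and $\beta_m\le e^{-mr_1}$. Apply it to $l=\lfloor n/m\rfloor$ disjoint blocks, and accept the null-hypothesis if at least $(1-2\eta)l$ blocks do. Then $\alpha_n\le e^{-2\eta^2l}$ by Hoeffding's inequality, and $\beta_n\le2^le^{-(1-2\eta)lmr_1}$.
\end{proof}

\subsection{Two tools from complex analysis}

Define probability densities on $\bR$ by
\begin{align*}
b_\theta(t):=\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)}\quad(0<\theta<1),\qquad
b_0(t):=\frac{\pi}{2(\cosh\pi t+1)} .
\end{align*}
The map $\theta\mapsto b_\theta$ is continuous from $[0,1)$ to $L^1(\bR)$, and
\begin{align}\label{fourier}
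\int b_\theta(t)e^{i\xi t}\,dt=\frac{\sinh\theta\xi}{\theta\sinh\xi},\qquad
\int b_0(t)e^{i\xi t}\,dt=\frac{\xi}{\sinh\xi}.
\end{align}
The following is the Poisson majorization in a strip \cite{Hirschman}. Its use for trace inequalities is familiar from \cite{SBT}.

\begin{lemma}\label{lem:strip}
Let $c\in\bR$, and let $g:\bR\to\bR$ be bounded and continuous. There is a bounded continuous function $h$ on the strip $0\le\re z\le1$, harmonic inside, with $h(it)=c$ and $h(1+it)=g(t)$. It satisfies
\begin{align*}
h(x)=(1-x)c+x\int b_x(t)g(t)\,dt,\qquad0\le x<1 .
\end{align*}
If $F$ is entire, bounded on the strip, and $\log|F|^2\le h$ on its boundary, then $\log|F|^2\le h$ on the whole strip.
\end{lemma}

We use the Ohsawa--Takegoshi theorem \cite{OT} for extension from one point, in the form used in \cite[proof of Prop.~3.1]{Demailly}.

\begin{lemma}\label{lem:OT}
Let $B\subset\bC^d$ be the open ball of radius $2$ around the origin. There is a constant $C_d$ such that, for every plurisubharmonic $w$ on $B$ and every $a\in B$ with $w(a)>-\infty$, some holomorphic $f$ on $B$ satisfies $f(a)=1$ and $\int_B|f|^2e^{-w}\le C_d\,e^{-w(a)}$.
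\end{lemma}

\subsection{Closed formulas}\label{sec:closed}

A \emph{structure} on the real field is a family of subsets of the spaces $\bR^m$, $m\ge1$, that contains the semialgebraic sets and is closed under Boolean operations, Cartesian products and coordinate projections. Its members are called \emph{definable}, and a function is definable if its graph is. A set described from definable sets by logical connectives and quantifiers over real variables is again definable. Hence definability is preserved by composition and inversion of functions, and by infima, suprema and limits in real variables.

The smallest structure in which $\exp:\bR\to\bR$ is definable is denoted by $\bR_{\exp}$. We identify complex matrices with tuples of real numbers.

\begin{definition}
A function of finitely many $d\times d$ matrices has a \emph{closed formula} if it is definable in $\bR_{\exp}$.
\end{definition}

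Diagonalization is a semialgebraic relation, so the logarithm and the real powers of a positive definite matrix have closed formulas. So do weighted geometric means, the Petz-type and sandwiched R\'enyi divergences, and the exponents in \eqref{simple}. One may also take a fixed tensor power, and optimize over states, measurements or channels of a fixed size.

A structure is \emph{o-minimal} if each definable subset of $\bR$ is a finite union of points and intervals. Examples are $\bR_{\exp}$ \cite{Wilkie}, its extension $\bR_{\mathrm{an},\exp}$ by all analytic functions restricted to compact boxes \cite{DM}, and the Pfaffian closure of any o-minimal structure \cite{Speissegger}. Such structures also appear in a recent study of exact expressions for a channel capacity \cite{MIMO}. We need two known facts.

\begin{lemma}\label{lem:omin}
(i) A function on an interval that is definable in an o-minimal structure is $C^2$ outside a finite set \cite[Chap.~7]{vdD}.

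(ii) No restriction of the sine function to a non-empty open interval is definable in $\bR_{\exp}$ \cite{Bianconi}.
\end{lemma}

\section{Nearly pure states}\label{sec:pure}

In this section $\varphi_1,\ldots,\varphi_k\in\hil$ are pairwise non-parallel unit vectors, and $\lambda$ is the uniform probability measure on the unit sphere of $\hil$. For a unit vector $x$ we write $e_j(x):=1-|\langle\varphi_j,x\rangle|^2$.

\subsection{Symmetric tensors and fat points: A zero-one law}

Let $\Sym^n\subseteq\hil^{\otimes n}$ be the symmetric subspace, of dimension $\Delta_n=\binom{n+d-1}{d-1}$. The formula $p_v(x):=\langle v,x^{\otimes n}\rangle$ is a conjugate linear bijection between $\Sym^n$ and the homogeneous polynomials of degree $n$. Since $\Delta_n\int\pr{x}^{\otimes n}d\lambda(x)$ is the projection onto $\Sym^n$, we have
\begin{align}\label{norms}
\norm{p_v}_\infty^2\le\norm{v}^2=\Delta_n\int|p_v|^2d\lambda\le\Delta_n\norm{p_v}^2_\infty ,
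\end{align}
where $\norm{\cdot}_\infty$ is the maximum modulus on the unit ball.

For a unit vector $\varphi$, let $N_\varphi$ be the sum of the $n$ copies of $I-\pr{\varphi}$ acting on the factors of $\hil^{\otimes n}$. It preserves $\Sym^n$, its spectrum is $\{0,\ldots,n\}$, and its kernel is spanned by $\varphi^{\otimes n}$. We write $\{N_\varphi\ge a\}$ for its spectral subspace corresponding to $[a,\infty)$, and $\mult_\varphi p$ for the order of vanishing of a polynomial $p$ at $\varphi$. Expanding in an orthonormal basis that contains $\varphi$, one sees that
\begin{align}\label{mult}
\mult_\varphi p_v\ge a\quad\Longleftrightarrow\quad v\in\{N_\varphi\ge a\},\qquad v\in\Sym^n .
\end{align}
For $t\ge0$ let
\begin{align*}
W_{n,t}:=\{v\in\Sym^n:\ \mult_{\varphi_j}p_v\ge tn\ \text{ for all }j\},
\end{align*}
and let $\Pi_{n,t}$ be the projection onto $W_{n,t}$. In algebraic terms, $W_{n,t}$ is the degree $n$ part of the ideal of the \emph{fat points} of multiplicity $\lceil tn\rceil$ at the $[\varphi_j]$. The \emph{Waldschmidt constant} \cite{Waldschmidt} of these points is
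\begin{align*}
\widehat\alpha:=\inf_p\frac{\deg p}{\min_j\mult_{\varphi_j}p},
\end{align*}
where $p$ runs over the non-zero homogeneous polynomials vanishing at all the $\varphi_j$.

\begin{definition}
For a unit vector $\psi$, let
\begin{align}\label{gamma}
\gamma(\psi):=\sup\Big\{t\ge0:\ \limsup_{n\to\infty}\frac1n\log\norm{\Pi_{n,t}\psi^{\otimes n}}=0\Big\}.
\end{align}
\end{definition}

The spaces $W_{n,t}$ decrease in $t$, with $W_{n,0}=\Sym^n$ and $W_{n,t}=\{0\}$ for $t>1$. Hence $\gamma$ is a Borel function with values in $[0,1]$.

Below the threshold $\gamma(\psi)$, the definition only guarantees a subexponential overlap along a subsequence. We amplify it with a polynomial of the kind constructed in \cite{KLS,BCWZ}. A proof of the next lemma is included in Appendix \ref{app}.

\begin{lemma}\label{lem:filter}
For every $\kappa>0$ there is a $c>0$ such that, for all large $n$, some real polynomial $f_n$ of degree at most $\kappa n$ satisfies $f_n(0)=1$ and $|f_n(i)|\le e^{-cn}$ for $i=1,\ldots,n$.
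\end{lemma}

\begin{lemma}\label{lem:01}
As $n\to\infty$, $\norm{\Pi_{n,t}\psi^{\otimes n}}$ tends to $1$ if $0\le t<\gamma(\psi)$, and to $0$ if $t>\gamma(\psi)$.
\end{lemma}
\begin{proof}
The second claim follows from the definition. For the first, choose $t'\in(t,1]$ in the set in \eqref{gamma}. Put $\kappa:=(t'-t)/2$, and take $c$ and $f_n$ from Lemma \ref{lem:filter}. By the choice of $t'$, there are an $m$ and a unit vector $v\in W_{m,t'}$ with $|p_v(\psi)|\ge e^{-cm/2}$.

For $l:=\lfloor n/m\rfloor$, define $u\in\Sym^n$ by
\begin{align*}
p_u(x):=\big(p_v(x)/p_v(\psi)\big)^l\,\langle\psi,x\rangle^{n-lm}.
\end{align*}
Then $\langle u,\psi^{\otimes n}\rangle=1$ and $\mult_{\varphi_j}p_u\ge t'n-m$ for all $j$. Also, $\norm{u}\le\sqrt{\Delta_n}\,e^{cn/2}$ by \eqref{norms}. The component of $u$ in the kernel of $N_\psi$ is $\psi^{\otimes n}$, so
\begin{align*}
\norm{f_n(N_\psi)u-\psi^{\otimes n}}\le e^{-cn}\norm{u}\longrightarrow0 .
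\end{align*}
An operator acting on one tensor factor maps $\{N_{\varphi_j}\ge a\}$ into $\{N_{\varphi_j}\ge a-1\}$, and $N_\psi$ is a sum of such operators. By \eqref{mult}, the polynomial of the symmetric vector $f_n(N_\psi)u$ therefore vanishes to order at least $t'n-m-\kappa n$ at each $\varphi_j$. This is at least $tn$ for large $n$. Thus the distance of $\psi^{\otimes n}$ from $W_{n,t}$ tends to $0$.
\end{proof}

\subsection{The low-noise limit of the Stein exponent}

Let $\tau_1,\ldots,\tau_k$ be invertible states, let $\tau$ be any state, and let $\psi$ be a unit vector. For $0<\delta<1$ put
\begin{align*}
\rho_\delta:=(1-\delta)\pr{\psi}+\delta\tau,\qquad
\sigma_{j,\delta}:=(1-\delta)\pr{\varphi_j}+\delta\tau_j,\qquad S_\delta:=\{\sigma_{1,\delta},\ldots,\sigma_{k,\delta}\}.
\end{align*}
The choice $\tau=\pr{\psi}$ gives a noiseless null-hypothesis. Let $c_0>0$ be the smallest eigenvalue of any of the $\tau_j$. Then
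\begin{align}\label{compare}
c_0A_j\le\sigma_{j,\delta}\le A_j,\qquad\text{where}\quad A_j:=\pr{\varphi_j}+\delta(I-\pr{\varphi_j}),\qquad A_j^{\otimes n}=\delta^{N_{\varphi_j}} .
\end{align}
Operator monotonicity of the logarithm now gives the behavior of the worst pairwise exponent:
\begin{align}\label{pairwise}
\lim_{\delta\searrow0}\frac{\min_j\sli(\rho_\delta\|\sigma_{j,\delta})}{\log(1/\delta)}=\min_je_j(\psi).
\end{align}

\begin{theorem}\label{thm:noise}
In the above setting the following hold.
\begin{enumerate}
\item[(i)] For every unit vector $\psi$,
\begin{align*}
\lim_{\delta\searrow0}\frac{\sli(\rho_\delta\|S_\delta)}{\log(1/\delta)}=\gamma(\psi).
\end{align*}
If the null-hypothesis consists of finitely many states of the form $\rho_\delta$, with vectors $\psi_i$, then the limit is $\min_i\gamma(\psi_i)$.
\item[(ii)] For all but countably many $t\ge0$,
\begin{align*}
\lambda\{\psi:\gamma(\psi)>t\}=\lim_{n\to\infty}\frac{\dim W_{n,t}}{\Delta_n}.
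\end{align*}
\item[(iii)] $\sup_\psi\gamma(\psi)=1/\widehat\alpha$.
\end{enumerate}
\end{theorem}

The difficulty in the converse part of (i) is the order of the limits. At a fixed $\delta$, a good test yields a polynomial that is small near the $\varphi_j$, but need not vanish there. Its degree may grow without bound as $\delta\searrow0$. The next lemma turns such polynomials into ones that do vanish. It is in the spirit of Waldschmidt's Schwarz lemma \cite{Waldschmidt}, and we prove it by Demailly's approximation method \cite{Demailly}.

\begin{lemma}\label{lem:vanish}
Let $t>0$. Assume that for each $\delta$ in a sequence tending to $0$ there are homogeneous polynomials $p$, of arbitrarily large degree $n$, such that
\begin{align}\label{small}
|p(\psi)|\ge1/2,\qquad\norm{p}_\infty\le1,\qquad\big\|p\circ A_j^{1/2}\big\|_\infty^2\le\delta^{tn}\quad\text{for all }j.
\end{align}
Then $\gamma(\psi)\ge t$.
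\end{lemma}
\begin{proof}
\emph{Step 1: a pointwise bound.} We claim that \eqref{small} implies
\begin{align}\label{pointwise}
|p(x)|^{2/n}\le2\max\{\delta,e_j(x)\}^t,\qquad\norm{x}=1 .
\end{align}
Write $x=y\varphi_j+z$ with $z\perp\varphi_j$, so that $\norm{z}^2=e_j(x)$. By continuity we may assume $z\ne0$. Consider
\begin{align*}
g(\zeta):=p\Big(\big(y\varphi_j+\zeta z/\norm{z}\big)/\sqrt2\Big),\qquad\zeta\in\bC .
\end{align*}
For $|\zeta|\le1$ the argument of $p$ is in the unit ball, so $|g(\zeta)|\le1$. For $|\zeta|^2\le\delta$ it is in the image of the unit ball under $A_j^{1/2}$, so $|g(\zeta)|^2\le\delta^{tn}$. Hadamard's three circles theorem gives $|g(\zeta)|^2\le\max\{\delta,|\zeta|^2\}^{tn}$ for $|\zeta|\le1$. At $\zeta=\norm{z}$ this is \eqref{pointwise}.

\emph{Step 2: lowering the degree.} Fix a large integer $m$, and take $p$ as in \eqref{small} with $n\ge m$. The function $w:=\frac mn\log|p|^2$ is plurisubharmonic. It satisfies $w(\psi)\ge-\log4$ and $w(\zeta x)=w(x)+m\log|\zeta|^2$, and $w\le0$ on the unit sphere.

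Let $f$ be given by Lemma \ref{lem:OT} with $a=\psi$, and let $f=\sum_lq_l$ be its expansion into homogeneous polynomials. Put $I_l:=\int|q_l|^2e^{-w}d\lambda$. Parseval's identity on the circles $\{e^{is}x:s\in\bR\}$, followed by integration in polar coordinates, gives
\begin{align*}
\sum_{l\ge0}I_l\int_0^2s^{2(l-m+d)-1}\,ds\le C,
\end{align*}
where $C$ depends only on $d$. For $l\le m-d$ the radial integral diverges, so $q_l=0$. For $l>m-d$ it is at least $2^{l-m+d}$. Since $e^{-w}\ge1$ on the sphere, \eqref{norms} yields
\begin{align}\label{Il}
I_l\le C\,2^{m-d-l}\le C,\qquad|q_l(\psi)|^2\le\Delta_lI_l,\qquad l>m-d .
\end{align}
As $\Delta_l$ grows polynomially, it follows that $\sum_{l>m+\sqrt m}|q_l(\psi)|\le1/2$ once $m$ exceeds a bound depending only on $d$. On the other hand, $\sum_lq_l(\psi)=1$. After increasing that bound if necessary, we get an $l\in(m-d,m+\sqrt m\,]$ with $|q_l(\psi)|\ge1/m$.

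\emph{Step 3: the limit $\delta\searrow0$.} Keep $m$ fixed. The polynomials $q_l$ just obtained have bounded degree, and $\int|q_l|^2d\lambda\le C$. Along a subsequence of the $\delta$'s, the degree $l$ is therefore constant and $q_l$ converges to some $q$. By \eqref{pointwise}, \eqref{Il} and Fatou's lemma,
\begin{align*}
|q(\psi)|\ge1/m,\qquad\int|q|^2d\lambda\le C,\qquad\int|q|^2e_j^{-mt}\,d\lambda\le2^mC\quad\text{for all }j .
\end{align*}
In affine coordinates $z\in\bC^{d-1}$ centered at $[\varphi_j]$, the function $e_j$ is comparable to $\norm{z}^2$ near $0$. Finiteness of the last integral thus forces $\mult_{\varphi_j}q>mt-(d-1)$.

Let $0<t'<t$. For large $m$ we have $mt-(d-1)\ge t'l$, so the vector representing $q$ lies in $W_{l,t'}$. By \eqref{norms},
\begin{align*}
\norm{\Pi_{l,t'}\psi^{\otimes l}}^2\ge\frac1{Cm^2\Delta_l}.
\end{align*}
As $m\to\infty$ we have $l/m\to1$, and the right-hand side decays only polynomially in $l$. Hence $\gamma(\psi)\ge t'$.
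\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
(i) For the lower bound we may assume $\gamma(\psi)>0$. Take $0<t<t'<\gamma(\psi)$, and let $\delta$ be so small that $(1-2\delta)t'\ge t$. Let $T_n$ be the projection onto $\bigcap_j\{N_{\varphi_j}\ge tn\}\subseteq\hil^{\otimes n}$. By \eqref{compare}, $\beta_n\le d^n\delta^{tn}$.

The state $\rho_\delta^{\otimes n}$ is a mixture of product states that equal $\pr{\psi}$ on a random set $J$ of positions and $\tau$ on the others. With probability tending to one, $|J|\ge(1-2\delta)n$. For such $J$ we have $T_n\ge\Pi_{|J|,t'}\otimes I$, with the first factor acting on the positions in $J$. Lemma \ref{lem:01} gives $\alpha_n\to0$. Hence
\begin{align*}
\sli(\rho_\delta\|S_\delta)\ge t\log(1/\delta)-\log d .
\end{align*}
The test does not depend on $\psi$ or $\tau$. The same bound therefore holds for a finite null-hypothesis whenever $t'<\min_i\gamma(\psi_i)$.

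For the upper bound it is enough to consider one null state. Let
\begin{align*}
0<t<\limsup_{\delta\searrow0}\frac{\sli(\rho_\delta\|S_\delta)}{\log(1/\delta)},
\end{align*}
and put $K:=(1+d)/c_0$. Along a sequence of $\delta$'s tending to $0$ we have $\sli(\rho_\delta\|S_\delta)>t\log(1/\delta)+\log K$. For each such $\delta$ and all large $n$, there is then a test $T_n$ with $\alpha_n\le1/2$ and $\beta_n\le K^{-n}\delta^{tn}$. Averaging over the permutations of the factors does not change the errors, so we take $T_n$ permutation invariant.

The channel $\Phi(X):=(1-\delta)X+\delta\tau\Tr X$ maps $\pr{\psi}$ to $\rho_\delta$. Moreover,
\begin{align*}
\Phi(A_j)\le A_j+d\delta I\le(1+d)A_j\le K\sigma_{j,\delta}.
\end{align*}
Thus $T:=(\Phi^*)^{\otimes n}(T_n)$ is a permutation invariant test with $\langle\psi^{\otimes n},T\psi^{\otimes n}\rangle\ge1/2$ and $\Tr A_j^{\otimes n}T\le\delta^{tn}$. The vector $v:=T\psi^{\otimes n}$ lies in $\Sym^n$, and $\pr{v}\le T^2\le T$. Consequently $p_v(\psi)\ge1/2$ and $\norm{p_v}_\infty\le1$, and for $\norm{x}\le1$,
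\begin{align*}
|p_v(A_j^{1/2}x)|^2\le\langle v,A_j^{\otimes n}v\rangle\le\delta^{tn}.
\end{align*}
Lemma \ref{lem:vanish} gives $t\le\gamma(\psi)$.

(ii) We have $\int\norm{\Pi_{n,t}\psi^{\otimes n}}^2d\lambda(\psi)=\dim W_{n,t}/\Delta_n$. By Lemma \ref{lem:01} and dominated convergence, the claim holds for every $t$ with $\lambda\{\gamma=t\}=0$.

(iii) If $0<t<\gamma(\psi)$, then $W_{n,t}\ne\{0\}$ for some $n\ge1$, so $t\le1/\widehat\alpha$. Conversely, let $p\ne0$ be homogeneous of degree $m\ge1$, with $\mult_{\varphi_j}p\ge tm$ for all $j$. Let $\psi$ maximize $|p|$ on the unit sphere. Applying \eqref{norms} to $p^l$ gives $\norm{\Pi_{lm,t}\psi^{\otimes lm}}^2\ge1/\Delta_{lm}$ for all $l$, so $\gamma(\psi)\ge t$.
\end{proof}

\begin{rem}
The function $\psi\mapsto\Delta_n\norm{\Pi_{n,t}\psi^{\otimes n}}^2$ is a partial Bergman kernel. Part (ii) corresponds to the known description of the limit of such kernels by the volume form on a contact set \cite{Berman,RWN}. The new point is part (i), which identifies the threshold with the growth rate of the Stein exponent at every $\psi$.
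\end{rem}

\subsection{Qubits and qutrits: Equality is not stable under noise}

\begin{cor}\label{cor:qubit}
Let $d=2$. For any $k$ pairwise non-parallel vectors $\varphi_j$, we have $\sup\gamma=1/k$, and the distribution of $\gamma$ under $\lambda$ is uniform on $[0,1/k]$. If $k\ge3$, or if $k=2$ and $\langle\varphi_1,\varphi_2\rangle\ne0$, then $\gamma(\psi)<\min_je_j(\psi)$ on a set of positive measure.
\end{cor}
\begin{proof}
A binary form is a product of linear factors. Hence $\widehat\alpha=k$ and $\dim W_{n,t}=\max\{0,n+1-k\lceil tn\rceil\}$. Theorem \ref{thm:noise} gives the first two claims.

By \eqref{trivial} and \eqref{pairwise}, $\gamma\le\min_je_j$. Suppose that equality holds almost everywhere. Then the closed caps $\{e_j\le1/k\}$ cover the Bloch sphere. Each has measure $1/k$, so their interiors are disjoint. For $k=2$ they must be opposite hemispheres, i.e., $\varphi_1\perp\varphi_2$. For $k\ge3$ any two of them share at most one point. Removing these finitely many points would disconnect the sphere, which is impossible.
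\end{proof}

\begin{rem}
One always has $\sli(\rho_\delta\|S_\delta)\ge\frac1k\min_j\sli(\rho_\delta\|\sigma_{j,\delta})$, by dividing the copies into $k$ groups and testing against one alternative in each. Let $d=2$, let the $\varphi_j$ be distinct but close to each other, and take $\psi\perp\varphi_1$. Then \eqref{pairwise} is close to $1$, while $\gamma(\psi)\le1/k$. So in the low-noise limit, $k$ almost identical alternatives cost almost the full factor $k$.
\end{rem}

For $d=3$, counting parameters shows that $\widehat\alpha\le\sqrt k$. Nagata's conjecture \cite{Nagata}, in its formulation through Waldschmidt constants \cite[Sec.~1.5]{RS}, asserts that $\widehat\alpha=\sqrt k$ for $k\ge10$ very general points. Here ``very general'' means outside a countable union of proper subvarieties of the space of configurations.

\begin{cor}\label{cor:nagata}
Let $d=3$ and $k\ge10$, and draw $\varphi_1,\ldots,\varphi_k$ independently from $\lambda$. Nagata's conjecture for $k$ points holds if and only if, almost surely,
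\begin{align*}
\sup_\psi\,\lim_{\delta\searrow0}\frac{\sli(\rho_\delta\|S_\delta)}{\log(1/\delta)}=\frac1{\sqrt k}.
\end{align*}
\end{cor}
\begin{proof}
The existence of a non-zero form of a given degree, with multiplicity at least $m$ at each of $k$ distinct points, is a Zariski closed condition on the points. Hence $\widehat\alpha$ is constant outside a countable union of proper subvarieties, and such a union has measure zero. Now apply Theorem \ref{thm:noise}.
\end{proof}

\begin{rem}
Nagata proved his conjecture for $k=m^2$, $m\ge4$ \cite{Nagata}. If $m^2$ qutrit vectors lie on a conic, then $\sup\gamma\ge1/2$. After almost every displacement of the vectors, however small, $\sup\gamma=1/m$. The pairwise quantity \eqref{pairwise}, in contrast, is continuous in the vectors.
\end{rem}

\section{Nearly simple alternatives}\label{sec:simple}

\subsection{The exponents to first order}

Let $\rho\ne\sigma$ be invertible states, and let $Y_1,\ldots,Y_k$ be self-adjoint with $\Tr\sigma Y_j=0$. For small $\ep>0$ we now put
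\begin{align*}
\sigma_{j,\ep}:=\sigma^{1/2}(I+\ep Y_j)\sigma^{1/2},\qquad S_\ep:=\{\sigma_{1,\ep},\ldots,\sigma_{k,\ep}\}.
\end{align*}
With the notation of \eqref{Lambda}, define for $\theta\in[0,1)$ and $t\in\bR$ the states $\omega_{\theta,t}$ and the numbers $G_\theta$ by
\begin{align*}
\omega_{\theta,t}:=e^{-\Lambda(\theta)}\,\sigma^{\frac{\theta+it}2}\rho^{1-\theta}\sigma^{\frac{\theta-it}2},\qquad
G_\theta:=\int b_\theta(t)\,\max_j\Tr\omega_{\theta,t}Y_j\,dt .
\end{align*}

\begin{theorem}\label{thm:first}
Let $\e$ be $\sli$, $\cli$, or $\dli_r$ with $0<r<D(\rho\|\sigma)$. Then, as $\ep\searrow0$,
\begin{align}\label{expansion}
\e(\rho\|S_\ep)=\e(\rho\|\sigma)-\ep\chi\,G_\theta+o(\ep),
\end{align}
where
\begin{align*}
(\theta,\chi)=\begin{cases}
(0,\,1),&\e=\sli,\\
(\theta_*,\,\theta_*),&\e=\cli,\\
\big(\theta_r,\,\theta_r/(1-\theta_r)\big)\ \text{ with }r(\theta_r)=r,\ 0<\theta_r<1,&\e=\dli_r .
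\end{cases}
\end{align*}
\end{theorem}

We prove the two inequalities separately. For $0<\theta<1$ and $a,\tilde a\in\bR$, write
\begin{align*}
(r_\ep,\tilde r_\ep):=\big(r(\theta)+\ep a,\ \tilde r(\theta)+\ep\tilde a\big).
\end{align*}

\begin{lemma}\label{lem:ach}
If $\theta a+(1-\theta)\tilde a+\theta G_\theta<0$, then $(r_\ep,\tilde r_\ep)$ is achievable for $\rho$ against $S_\ep$ for all small $\ep$. Moreover, $\sli(\rho\|S_\ep)\ge D(\rho\|\sigma)-\ep G_0-o(\ep)$.
\end{lemma}
\begin{proof}
We first record a derivative. Let $B_\ep=\sigma^{1/2}(I+\ep Z+O(\ep^2))\sigma^{1/2}$ be a smooth curve of positive definite operators. Then
\begin{align}\label{deriv}
\frac d{d\ep}\Big|_{0}\log\Tr\rho^{1-\theta}B_\ep^\theta=\theta\int b_\theta(t)\Tr\omega_{\theta,t}Z\,dt,\qquad
\frac d{d\ep}\Big|_{0}\Tr\rho\log B_\ep=\int b_0(t)\Tr\omega_{0,t}Z\,dt .
\end{align}
Indeed, take eigenvalues $s,s'$ of $\sigma$, and put $\xi:=\frac12\log(s/s')$. In an eigenbasis of $\sigma$, the derivative of $B_\ep^\theta$ is obtained by multiplying the corresponding entry of $Z$ by
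\begin{align*}
\sqrt{ss'}\;\frac{s^\theta-s'^{\,\theta}}{s-s'}=(ss')^{\theta/2}\,\frac{\sinh\theta\xi}{\sinh\xi}.
\end{align*}
For the logarithm the factor is $\xi/\sinh\xi$. Both are understood as limits when $s=s'$. Now \eqref{deriv} follows from \eqref{fourier}.

Next we dominate all the alternatives on a block of $m$ copies by one operator. Let $\bar Y_j$ be the average of the $m$ copies of $Y_j$ acting on the factors of $\hil^{\otimes m}$. With $M:=\max_j\norm{Y_j}$ and an integer $q\ge1$, let
\begin{align*}
Z:=\Big(\sum_j(\bar Y_j+MI)^q\Big)^{1/q}-MI .
\end{align*}
The $q$-th root is operator monotone, so $Z\ge\bar Y_j$ for all $j$. For any state $\omega$, Jensen's inequality and the law of large numbers give
\begin{align*}
\limsup_{m\to\infty}\Tr\omega^{\otimes m}Z\le k^{1/q}\big(\max_j\Tr\omega Y_j+M\big)-M .
\end{align*}
Also, $\norm{Z}$ is bounded independently of $m$. Given $\theta\in[0,1)$ and $\eta>0$, Fatou's lemma therefore lets us fix $q$ and then $m$ so that
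\begin{align}\label{Zbound}
\int b_\theta(t)\Tr\omega_{\theta,t}^{\otimes m}Z\,dt\le G_\theta+\eta .
\end{align}
Expanding $(I+\ep Y_j)^{\otimes m}$, we find a constant $C$ such that, for all $j$ and all small $\ep$,
\begin{align*}
\sigma_{j,\ep}^{\otimes m}\le B_\ep:=(\sigma^{1/2})^{\otimes m}\big(I+\ep mZ+C\ep^2I\big)(\sigma^{1/2})^{\otimes m}.
\end{align*}
Put $\Lambda_\ep(x):=\frac1m\log\Tr(\rho^{\otimes m})^{1-x}B_\ep^x$. For $n=lm$ and $u,\tilde u\ge0$, apply \eqref{aud} to $e^{n\tilde u}\rho^{\otimes n}$ and $e^{nu}B_\ep^{\otimes l}$. For other $n$, discard fewer than $m$ copies. This shows that
\begin{align}\label{halfplane}
(u,\tilde u)\ \text{ is achievable if }\ xu+(1-x)\tilde u\le-\Lambda_\ep(x)\ \text{ for some }x\in(0,1).
\end{align}

Let $0<\theta<1$. By \eqref{deriv} on $m$ copies and \eqref{Zbound},
\begin{align*}
\Lambda_\ep(\theta)\le\Lambda(\theta)+\ep\theta(G_\theta+\eta)+O(\ep^2).
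\end{align*}
Since $\theta r(\theta)+(1-\theta)\tilde r(\theta)=-\Lambda(\theta)$, the first claim follows from \eqref{halfplane} with $x=\theta$ and $\eta$ small.

For the second claim, choose $Z$ for $\theta=0$. Letting $x\searrow0$ in \eqref{halfplane}, and then using \eqref{deriv} and \eqref{Zbound}, we get
\begin{align*}
\sli(\rho\|S_\ep)\ge-\Lambda_\ep'(0)=\tfrac1mD(\rho^{\otimes m}\|B_\ep)\ge D(\rho\|\sigma)-\ep(G_0+\eta)-O(\ep^2).
\end{align*}
As $\eta$ is arbitrary, the proof is complete.
\end{proof}

For the converse we attach an entire function to each test, and compare the functions belonging to $n$ and $n+1$ copies. This comparison is borrowed from the proof of the Bernstein--Walsh theorem on polynomial approximation \cite{Walsh}.

\begin{lemma}\label{lem:conv}
If $\theta a+(1-\theta)\tilde a+\theta G_\theta>0$, then for all small $\ep$ the pair $(r_\ep,\tilde r_\ep)$ is not achievable for $\rho$ against $S_\ep$. Moreover, $\sli(\rho\|S_\ep)\le D(\rho\|\sigma)-\ep G_0+O(\ep^2)$.
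\end{lemma}
\begin{proof}
\emph{Step 1: two bounds.} Let $\theta\in[0,1)$, and let $(T_n)$ be a sequence of tests. Put
\begin{align*}
K(z):=\sigma^{\frac{\theta+z}2}\rho^{1-\frac{\theta+z}2},\qquad Q(z):=\Tr K(z),\qquad F_n(z):=\Tr T_nK(z)^{\otimes n}.
\end{align*}
These are entire, and bounded on the strip $0\le\re z\le1$. The Cauchy--Schwarz inequality for the Hilbert--Schmidt norm, together with $T_n^2\le T_n$ and $(I-T_n)^2\le I-T_n$, gives
\begin{align}
|Q(z)^n-F_n(z)|^2&\le\alpha_n\big\|K(z)\rho^{-1/2}\big\|_2^{2n}=\alpha_n\,e^{n\Lambda(\theta+\re z)},\label{left}\\
|F_n(z)|^2&\le\beta_n\,V(z)^n,\qquad V(z):=\min_j\big\|\sigma_{j,\ep}^{-1/2}K(z)\big\|_2^2 .\label{right}
\end{align}
The function $V$ is continuous. Since $\sigma^{-1/2}K(1+it)K(1+it)^*\sigma^{-1/2}=e^{\Lambda(\theta)}\omega_{\theta,t}$, we have $V(1+it)=e^{\Lambda(\theta)-g_\ep(t)}$, where
\begin{align*}
g_\ep(t):=-\log\min_j\Tr\omega_{\theta,t}(I+\ep Y_j)^{-1}=\ep g(t)+O(\ep^2),\qquad g(t):=\max_j\Tr\omega_{\theta,t}Y_j .
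\end{align*}
The error term is uniform in $t$.

\emph{Step 2: the case $0<\theta<1$.} Decreasing $a$ and $\tilde a$ slightly preserves the hypothesis. It is therefore enough to show that, for small $\ep$, no sequence of tests has $\alpha_n\le e^{-n\tilde r_\ep}$ and $\beta_n\le e^{-nr_\ep}$ for all large $n$. Suppose that one does.

Let $h_\ep$ be the harmonic function of Lemma \ref{lem:strip} with boundary values
\begin{align*}
h_\ep(it)=\Lambda(\theta)-\tilde r_\ep,\qquad h_\ep(1+it)=\Lambda(\theta)-r_\ep-g_\ep(t).
\end{align*}
Consider $F_{n+1}-QF_n=(F_{n+1}-Q^{n+1})-Q(F_n-Q^n)$. We estimate it by \eqref{left} on the line $\re z=0$, and by \eqref{right} on the line $\re z=1$. Lemma \ref{lem:strip} then gives a constant $C$, independent of $n$, such that for all large $n$,
\begin{align}\label{difference}
|F_{n+1}(z)-Q(z)F_n(z)|^2\le Ce^{nh_\ep(z)},\qquad0\le\re z\le1 .
\end{align}

We claim that for all small $\ep$,
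\begin{align}\label{below}
h_\ep(x)<\log Q(x)^2=2\Lambda\big(\tfrac{\theta+x}2\big),\qquad0\le x\le1 .
\end{align}
By \eqref{Lambda}, uniformly in $x\in[0,1]$,
\begin{align*}
h_\ep(x)=2\Lambda(\theta)+(x-\theta)\Lambda'(\theta)-\ep L(x)+O(\ep^2),\qquad L(x):=(1-x)\tilde a+xa+x\int b_xg ,
\end{align*}
where $L$ is extended continuously to $x=1$. The first two terms form the tangent at $x=\theta$ of the strictly convex function on the right of \eqref{below}. By hypothesis $L(\theta)>0$, so $L$ is bounded below by a positive constant on a neighborhood of $\theta$. This gives \eqref{below} on that neighborhood for small $\ep$. On the rest of $[0,1]$ the convex function exceeds its tangent by a positive constant, which proves the claim.

Fix such an $\ep$. By continuity, there is a thin closed rectangle $U=[0,1]\times[-\eta,\eta]$ on which $Q\ne0$ and $h_\ep<\log|Q|^2$. By \eqref{difference}, the differences of consecutive terms of the sequence $F_n/Q^n$ decay geometrically, uniformly on $U$. The sequence thus converges to a function $F$ that is holomorphic in the interior of $U$.

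At $x=0$, \eqref{below} says that $\Lambda(\theta)-\tilde r_\ep<\log Q(0)^2$. By \eqref{left} and continuity, $F=1$ at all points of $U$ near $0$. At $x=1$, it says that $\log V(1)-r_\ep<\log Q(1)^2$. By \eqref{right} and continuity, $F=0$ at all points of $U$ near $1$. This contradicts the identity theorem.

\emph{Step 3: the Stein exponent.} Take $\theta=0$ and $0<r<\sli(\rho\|S_\ep)$. By Lemma \ref{lem:block}, there are tests with $\beta_n\le e^{-nr}$ for large $n$ and with $\alpha_n$ decaying exponentially. As $\Lambda(0)=0$ and $Q(0)=1$, \eqref{left} shows that $F_n(x)/Q(x)^n\to1$ for all small $x>0$.

We have $|F_n(it)|\le\norm{K(it)\rho^{-1/2}}_2^n=1$ by Cauchy--Schwarz, and $|F_n(1+it)|^2\le e^{-n(r+g_\ep(t))}$ by \eqref{right}. Apply Lemma \ref{lem:strip} to $F_n$, divide by $n$, and let $n\to\infty$. For small $x>0$ this gives
\begin{align*}
2\Lambda(x/2)\le-xr-x\int b_xg_\ep .
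\end{align*}
Divide by $x$ and let $x\searrow0$. Since $\Lambda'(0)=-D(\rho\|\sigma)$, we obtain
\begin{align*}
r\le D(\rho\|\sigma)-\int b_0g_\ep=D(\rho\|\sigma)-\ep G_0+O(\ep^2),
\end{align*}
with an error term independent of $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
For $\e=\sli$ the claim is contained in Lemmas \ref{lem:ach} and \ref{lem:conv}. For $\e=\dli_r$, apply them with $\theta=\theta_r$ and $a=0$, and use \eqref{simple}. For $\e=\cli$, apply them with $\theta=\theta_*$ and $a=\tilde a$, noting that $r(\theta_*)=\tilde r(\theta_*)=\cli(\rho\|\sigma)$.
\end{proof}

From now on we take $k=2$ and $Y_1=-Y_2=Y$, so that
\begin{align}\label{abs}
G_\theta=\int b_\theta(t)\,|\Tr\omega_{\theta,t}Y|\,dt .
\end{align}

\begin{cor}
Let $\rho$ and $\sigma$ be invertible and non-commuting, and let $\e$ be as in Theorem \ref{thm:first}. There are a $Y$ and a $c>0$ such that $\e(\rho\|S_\ep)\le\min_j\e(\rho\|\sigma_{j,\ep})-c\ep$ for all small $\ep$. In particular, \eqref{trivial} can be strict for the Chernoff exponent of one qubit state against two.
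\end{cor}
\begin{proof}
Put $\omega:=\omega_{\theta,0}$ and $Y:=i[\log\sigma,\omega]$, so that $\Tr\sigma Y=0$. In an eigenbasis of $\sigma$, with eigenvalues $s_i$ and $\xi_{il}:=\log(s_i/s_l)$,
\begin{align*}
\Tr\omega_{\theta,t}Y=\sum_{i,l}|\omega_{il}|^2\,\xi_{il}\sin(\xi_{il}t/2).
\end{align*}
This function is odd and $b_\theta$ is even. Theorem \ref{thm:first} with $k=1$ therefore gives $\e(\rho\|\sigma_{j,\ep})=\e(\rho\|\sigma)+o(\ep)$. Since $\theta<1$, $\omega$ does not commute with $\sigma$, so the function has a positive derivative at $t=0$. Hence \eqref{abs} is positive.
\end{proof}

\subsection{Two alternatives: No closed formula exists}

\begin{theorem}\label{thm:noformula}
Let $\e$ be $\sli$, $\cli$, or $\dli_r$ with any fixed $r>0$. Consider the function
\begin{align*}
E_d:(\rho,\sigma_1,\sigma_2)\longmapsto\e(\rho\|\{\sigma_1,\sigma_2\})
\end{align*}
on the triples of invertible states on $\bC^d$.
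\begin{enumerate}
\item[(i)] $E_2$ is not definable in $\bR_{\exp}$.
\item[(ii)] For every $d\ge3$ there are invertible states $\rho,\sigma$ such that no restriction of $E_d$ to a neighborhood of $(\rho,\sigma,\sigma)$ is definable in any o-minimal structure.
\end{enumerate}
In particular, $E_d$ has no closed formula for any $d\ge2$.
\end{theorem}
\begin{proof}
Let $u:=d^{-1/2}(1,\ldots,1)$, and take
\begin{align*}
\rho:=\tfrac12\pr{u}+\tfrac1{2d}I,\qquad\sigma:=\operatorname{diag}(s_1,\ldots,s_d),\qquad s_1>\ldots>s_d>0,\quad\textstyle\sum_ls_l=1 .
\end{align*}
We have $D(\rho\|\sigma)\ge-\log d-\frac1d\log s_d$. If $\e=\dli_r$, we take $s_d$ so small that $D(\rho\|\sigma)>r$. Let $\theta$ and $\chi$ be as in Theorem \ref{thm:first}, and put $\omega:=\omega_{\theta,0}$.

The matrix $\rho^{1-\theta}$ has constant diagonal and strictly positive entries. Hence all $\omega_{1l}$ are positive, and $\omega_{11}=s_1^\theta/\sum_ls_l^\theta<s_1$. Define
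\begin{align*}
X_1:=\frac{\pr{1}-s_1I}{\omega_{11}-s_1},\qquad
X_l:=\frac{|1\rangle\langle l|+|l\rangle\langle1|}{2\omega_{1l}},\qquad\nu_l:=\tfrac12\log\frac{s_1}{s_l}\qquad(l\ge2).
\end{align*}
All these operators have zero expectation in $\sigma$. Moreover, $\Tr\omega_{\theta,t}X_1=1$, and $\Tr\omega_{\theta,t}X_l=\cos\nu_lt$ for $l\ge2$. By Theorem \ref{thm:first} and \eqref{abs}, every real linear combination $Y$ of the $X_l$ satisfies
\begin{align}\label{extract}
\lim_{\ep\searrow0}\frac{E_d(\rho,\sigma,\sigma)-E_d(\rho,\sigma_{1,\ep},\sigma_{2,\ep})}{\ep\chi}=\int b_\theta(t)\,|\Tr\omega_{\theta,t}Y|\,dt .
\end{align}

(i) Let $d=2$ and parametrize $\sigma$ by $\nu:=\nu_2$, for large $\nu$. Take $Y=X_2-aX_1$ with $|a|<1$. The number $\theta=\theta(\nu)$ is either $0$ or the unique solution of an equation definable in $\bR_{\exp}$. So $\theta$, $\chi$ and $Y$ are definable functions of $(\nu,a)$. If $E_2$ were definable in $\bR_{\exp}$, then by \eqref{extract} so would be
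\begin{align*}
J(\nu,a):=\int b_{\theta(\nu)}(t)\,|\cos\nu t-a|\,dt .
\end{align*}

We check that $\theta(\nu)$ stays away from $1$. This is trivial for $\e=\sli$. For the other exponents, note that
\begin{align*}
\Lambda(x)=\log\big(\tfrac12\Tr\rho^{1-x}\big)+\log\Tr\sigma^x .
\end{align*}
It follows that $\Lambda''\le M$ on $[1/2,1]$, with $M$ independent of $\nu$. For $\theta\ge1/2$ we thus have
\begin{align*}
r(\theta)=\int_\theta^1(1-x)\Lambda''(x)\,dx\le M(1-\theta)^2/2 .
\end{align*}
If $\e=\dli_r$, then $r(\theta(\nu))=r$. If $\e=\cli$, then $r(\theta(\nu))\ge-\Lambda(1/2)\ge-\log(2^{-1/2}\Tr\rho^{1/2})>0$. In both cases $\theta(\nu)\le\theta_0$ for some constant $\theta_0\in(0,1)$.

Let $t$ have density $b_{\theta(\nu)}$. By \eqref{fourier}, for $m\ne0$ the $m$-th Fourier coefficient of the distribution of $\nu t$ modulo $2\pi$ lies between $0$ and $\sinh(\theta_0m\nu)/(\theta_0\sinh m\nu)$. This bound tends to $0$ as $\nu\to\infty$. The distribution therefore converges weakly to the uniform one, and
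\begin{align*}
\lim_{\nu\to\infty}J(\nu,a)=\frac1{2\pi}\int_0^{2\pi}|\cos x-a|\,dx=\frac2\pi\Big(\sqrt{1-a^2}+a\arcsin a\Big).
\end{align*}
So the arcsine on $(0,1)$, and with it its inverse, would be definable in $\bR_{\exp}$. This contradicts Lemma \ref{lem:omin}(ii).

(ii) Fix $\sigma$ as above with $\nu_2/\nu_3$ irrational, and take $Y=X_2+X_3-aX_1$. Suppose that $E_d$ is definable near $(\rho,\sigma,\sigma)$ in some o-minimal structure. The states $\sigma_{j,\ep}$ are polynomial in $(\ep,a)$. By \eqref{extract}, the function
\begin{align*}
J(a):=\int b_\theta(t)\,|f(t)-a|\,dt,\qquad f(t):=\cos\nu_2t+\cos\nu_3t,
\end{align*}
is then definable in the same structure. Its second distributional derivative is $2\mu$, where $\mu$ is the image of the measure $b_\theta(t)\,dt$ under $f$.

Let $a_0=f(t_0)$ with $f'(t_0)=0$. Since $|f(t)-a_0|=O((t-t_0)^2)$ and $b_\theta(t_0)>0$, there is a $c>0$ such that
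\begin{align*}
\mu([a_0-\eta,a_0+\eta])\ge c\sqrt\eta\qquad\text{for all small }\eta>0 .
\end{align*}
If $J$ were $C^2$ near $a_0$, this measure would be $O(\eta)$. So $J$ fails to be $C^2$ near each critical value of $f$.

As $\nu_2/\nu_3$ is irrational, $f(t)<2$ for all $t\ne0$. By Kronecker's theorem, $\limsup_{t\to\infty}f(t)=2$ and $\liminf_{t\to\infty}f(t)=-2$. Hence $f$ has local maxima with values arbitrarily close to $2$ but smaller than $2$. It thus has infinitely many critical values, contradicting Lemma \ref{lem:omin}(i).

The last assertion follows from (i), (ii), and the o-minimality of $\bR_{\exp}$.
\end{proof}

\begin{rem}
The theorem shows that every upper or lower bound with a closed formula is loose on some triple of invertible qubit states. This applies, for example, to the bounds obtained by optimizing over the weighted geometric means of $\sigma_1$ and $\sigma_2$ \cite{MSW,FMVW}. It also applies to the regularized expressions of \cite{BBH,Lami} evaluated at any fixed block length.
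\end{rem}

\section{Conclusion}

Near both solvable cases, the composite exponents can separate from the pairwise ones at leading order. For nearly pure states the Stein exponent is governed by interpolation at fat points. For nearly coinciding invertible alternatives the exponents are governed by the modular flow, whose oscillations rule out a closed formula. A general expression for the composite exponents must therefore contain an ingredient outside $\bR_{\exp}$, and for $d\ge3$ one outside every o-minimal structure.

Several questions remain. We do not know whether the qubit exponents are definable in $\bR_{\mathrm{an},\exp}$. The proof of Theorem \ref{thm:noformula}(ii) needs two independent frequencies, and a qubit has only one. We have also not treated the low-noise limit for limiting states of higher rank, or the first-order expansion when both hypotheses are perturbed. Finally, Theorem \ref{thm:noise} gives no rate of convergence. It would be interesting to know for which configurations $\sli(\rho_\delta\|S_\delta)-\gamma(\psi)\log(1/\delta)$ stays bounded.

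\appendix

\section{Proof of Lemma \ref{lem:filter}}\label{app}

Let $0<\eta<\min\{1,\kappa/2\}$, $h:=\lceil\eta n\rceil$ and $l:=\lfloor\kappa n/2\rfloor$. With the Chebyshev polynomial $\mathsf T_l$ of degree $l$, put
\begin{align*}
f_n(x):=\frac{\mathsf T_l\big(1+(h-x)/n\big)}{\mathsf T_l(1+h/n)}\prod_{i=1}^h\Big(1-\frac xi\Big).
\end{align*}
Its degree is $h+l$, which is at most $\kappa n$ for large $n$. It equals $1$ at $0$ and vanishes at $1,\ldots,h$.

For an integer $x\in(h,n]$, the numerator has modulus at most $1$, and the product has modulus $\binom{x-1}{h}\le(en/h)^h$. The denominator is at least $\mathsf T_l(1+\eta)\ge\frac12(1+\sqrt\eta)^l$. Hence
\begin{align*}
\limsup_{n\to\infty}\frac1n\log\max_{1\le i\le n}|f_n(i)|\le\eta\log\frac e\eta-\frac\kappa2\log(1+\sqrt\eta),
\end{align*}
which is negative for small $\eta$. \hfill$\Box$

\end{document}
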